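# Inverse-Ackermann Depth Is Necessary and Sufficient for Parity in Time-Invariant State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Parity is the standard test of whether a sequence model can track state, and the failure of state-space models (SSMs) on it has motivated several new architectures. However, the impossibility results for time-invariant SSMs assume diagonal transitions and finite precision. They also do not say how large a model must be to handle a given length. We determine the required depth up to an additive constant. At any sufficiently large constant width, parity of $n$ bits takes $\alpha(n)\pm O(1)$ layers, where $\alpha$ is the inverse Ackermann function. The upper bound is attained by a diagonal SSM with constant state dimension and ReLU activations. The lower bound allows exact real arithmetic, non-diagonal transitions, unlimited state dimension, positional encodings and non-negative selective gates with boundedly many values. We also show that, with a large state, $O(\alpha(n))$ time-invariant layers of constant width track any solvable automaton at every position with logarithmic precision.

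## 1 Introduction

State-space models combine linear recurrences with position-wise non-linear networks, which allows them to be trained in parallel. In S4 (Gu et al., 2022) and the LRU (Orvieto et al., 2023), the transition matrix is fixed. In Mamba (Gu and Dao, 2023), it consists of non-negative gates that depend on the input. Both choices restrict how the state can be updated, and it is important to know what they cost.

The usual test case is parity. Sarrof et al. (2024) proved that, at finite precision, neither diagonal time-invariant SSMs nor non-negative selective SSMs compute parity at all lengths. Khavari et al. (2025) extended this to stacks that mix the two, and left non-diagonal recurrences open. By contrast, a single input-dependent transition that can equal $-1$ solves the task (Grazzi et al., 2025).

Two questions remain. First, is the obstruction in the architecture or in the arithmetic? The existing proofs make the state converge or overflow on a periodic input, and conclusions of this kind can change with the number format (Nowak et al., 2026). Second, how large is the obstruction? The standard parallel constructions use $O(\log n)$ layers, or constant depth with a ReLU network of width $O(n)$ (Liu et al., 2023). To our knowledge, no matching bounds were known for SSMs.

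We show that the obstruction persists in exact arithmetic, and that its size is the inverse Ackermann function $\alpha(n)$. Our contributions are:

1. We construct diagonal time-invariant SSMs with constant width, constant state dimension and $\alpha(n)+4$ layers that count modulo $q$ on inputs of length $n$ (Sec. 3).
2. We prove that $\alpha(n)-O(1)$ layers are necessary, even with arbitrary input-independent transitions, unlimited state and quantised non-negative selective gates. Hence, no fixed model of this kind computes parity at infinitely many lengths (Sec. 4).
3. We show that $O(\alpha(n))$ time-invariant layers of constant width track any solvable monoid at every position. The optimal depth is bounded if the monoid has no non-trivial subgroup, and is $\Theta(\alpha(n))$ otherwise (Sec. 5).

## 2 Preliminaries

**State-space architectures.** A model embeds the tokens $x_1,\dots,x_n$ and applies $L$ layers. Arithmetic is exact. The basic layer maps a sequence $(\mathbf y_t)$ to a sequence $(\mathbf y'_t)$ by

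$$\mathbf s_t=\mathbf A\mathbf s_{t-1}+\mathbf B\mathbf y_t+\mathbf b,\qquad \mathbf y'_t=\phi(\mathbf s_t,\mathbf y_t).\qquad\text{(Time-invariant SSM)}$$

The initial state $\mathbf s_0$ is a parameter, and $\phi$ is a feedforward ReLU network, with skip connections allowed. The model has *width* $W$ if $\mathbf y_t$ and $\mathbf y'_t$ have dimension at most $W$ and $\phi$ has at most $W$ non-linear units in total. The state dimension is unrestricted, so this class includes all causal convolutions of length $n$.

A *diagonal SSM* is the special case in which the state lies in $\mathbb C^W$ and $\mathbf A$ is diagonal with entries of modulus at most one. Here $\phi$ reads real and imaginary parts.

For the lower bound we allow more general layers:

$$\mathbf s_t=\operatorname{diag}(\gamma_{t,1}\Lambda_{t,1},\dots,\gamma_{t,W}\Lambda_{t,W})\,\mathbf s_{t-1}+\mathbf B_t\mathbf y_t+\mathbf b_t,\qquad \mathbf y'_t=\phi_t(\mathbf s_t,\mathbf y_t).\qquad\text{(Hybrid SSM)}$$

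The $\Lambda_{t,i}$ are arbitrary input-independent square matrices of any size. Each of the at most $W$ units of $\phi_t$ is a ReLU, a step $\mathbf 1[z>0]$, or a product of two arguments. The arguments and outputs are affine in the inputs and earlier units. The *activation pattern* of $\phi_t$ records which ReLU and step units have a positive argument.

The gates $\gamma_{t,i}\ge 0$ are arbitrary functions of $t$ and of the previous layer's activation pattern at time $t$. In the first layer they are functions of $t$ and $x_t$. This covers sigmoid or exponential gates rounded to finitely many levels, with one step unit per level. Every diagonal SSM is time-invariant, and every time-invariant SSM is a hybrid SSM.

**Tasks.** Fix $q\ge2$. A model *computes $\mathrm{MOD}_q$ at length $n$* if, for every $x\in\{0,1\}^n$, a designated output coordinate at time $n$ is positive exactly when $q$ divides $\sum_t x_t$. Parity is the case $q=2$.

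A model *tracks* a finite monoid $\mathcal M$ up to length $n$ if, on inputs from $\mathcal M$, it outputs the one-hot encoding of $x_1\cdots x_t$ at every $t\le n$. We call $\mathcal M$ *solvable* if all its subgroups are solvable. Tracking the transition monoid of an automaton gives its state.

**Theoretical understanding of state tracking.** Merrill et al. (2024) place log-precision SSMs in $\mathsf{TC}^0$, a class which contains parity. Shakerinava et al. (2026) characterise the groups that input-dependent complex diagonal SSMs track at finite precision. Empirically, Lizaire et al. (2026) find that linear recurrences with non-linearities between layers fail to fit parity with one or two layers but succeed with four or eight. For transformers, Kozachinskiy et al. (2026) use average sensitivity to rule out one layer, and give a causal softmax construction of constant depth.

**The Ackermann hierarchy.** Define

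$$F_0(m)=2m,\qquad F_{k+1}(0)=1,\qquad F_{k+1}(m+1)=F_k(F_{k+1}(m)).$$

Thus $F_1(m)=2^m$ and $F_2(m)$ is a tower of $m$ twos. Let $\alpha(n)=\min\{k:F_k(3)\ge n\}$. The values $F_k(m)$ increase in $m$, are non-decreasing in $k$, and are powers of two for $k\ge1$. The recursion gives

$$F_k(m+1)\ge 2^{F_k(m)}\quad(k\ge2),\qquad F_{k+1}(m)\ge F_k(m+1)\quad(m\ge3).\tag{1}$$

**Prior work on inverse-Ackermann bounds.** Recursive block decompositions give such bounds for range queries (Yao, 1982; Alon and Schieber, 1987), prefix circuits (Chandra et al., 1985) and superconcentrators (Dolev et al., 1983). Our constructions use decompositions of the same type. The classical lower bounds count wires or stored partial products for problems with many outputs. They do not apply here, since linear mixing is free in our model and parity has one output.

## 3 Modular Counting with Diagonal SSMs

**Theorem 1.** *For each $q\ge2$ there is a constant $C_q$ such that, for all $k,w\ge1$ and $n\le F_k(w)$, a diagonal SSM with $k+4$ layers and width $C_qw$ computes $\mathrm{MOD}_q$ at length $n$.*

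In particular, five layers suffice at width $O(\log n)$, six at width $O(\log^* n)$, and $\alpha(n)+4$ at constant width.

A linear state can count, but a small ReLU network cannot reduce a large count modulo $q$. We therefore spread the reduction over time. The model holds the count of one window in its state, compares it with a few candidates at each step of the next window, and emits the residue when there is a match. This form of lookup in a linear recurrence is due to Petrov et al. (2024). Each window is thereby replaced by a single symbol, so the next layer can use much longer windows.

### 3.1 Thinning the input

The *age* of time $t$ is $n+1-t$, so the last token has age one. Let $\nu_0=1$, $\nu_1=10$ and $\nu_{m+1}=10\nu_m+\nu_{m-1}$. We place window boundaries at these ages because a small model can generate them (App. A).

**Lemma 2.** *For every $n$ and every $S\subseteq\{\nu_0,\nu_1,\dots\}$, a two-layer diagonal SSM of absolute constant width outputs, at each $t\le n$, the indicator that the age of $t$ is in $S$.*

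Define $G_1(m)=\nu_m$, $G_{\ell+1}(0)=1$ and $G_{\ell+1}(m+1)=G_\ell(G_{\ell+1}(m))$. By induction, $G_\ell(m)\ge F_\ell(m)$ and $G_\ell(m+1)\ge10\,G_\ell(m)$. Also, every value of $G_{\ell+1}$ is a value of $G_\ell$.

We may assume $n=G_k(w)$. For a shorter length, run the model on the missing number of zeros and use the resulting states as initial states.

At level $\ell\in\{1,\dots,k\}$, put $a_i=G_\ell(i)$ and partition the ages $1,\dots,n$ into windows

$$I_0=\{1\},\qquad I_i=(a_{i-1},a_i].$$

Then $|I_i|\ge0.9a_i$, and $I_{i+1}$ is read immediately before $I_i$.

We construct streams $z^0=x,z^1,\dots,z^k$ with values in $\{0,\dots,q-1\}$. They all have the same sum modulo $q$, and for $\ell\ge1$ the stream $z^\ell$ has at most one non-zero entry in each window of level $\ell$.

Given $z^{\ell-1}$, let $c_i$ be its sum over $I_i$. We put a dummy window with sum zero at time $0$. If $\ell=1$, then $c_{i+1}\le\nu_{i+1}-\nu_i\le10a_i$. If $\ell>1$, then $a_{i+1}=G_{\ell-1}(a_i)$, so $I_{i+1}$ is covered by at most $a_i$ windows of level $\ell-1$, and $c_{i+1}\le qa_i$. With $Q=6q$, both cases give

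$$c_{i+1}\le5qa_i<Q|I_i|.$$

At the $r$-th step of $I_i$, for $r=1,\dots,|I_i|$, set

$$v=c_{i+1}-Qr,\qquad z^\ell_t=\begin{cases}v\bmod q&\text{if }-Q\le v<0,\\0&\text{otherwise.}\end{cases}\tag{2}$$

Exactly one step of $I_i$ falls in the first case, and it emits $c_{i+1}\bmod q$. At the last position we also add $c_0=z^{\ell-1}_n$ modulo $q$. Both properties of $z^\ell$ follow.

Level $k$ has $w+1$ windows, so $\sum_tz^k_t\le q(w+1)$. One more layer accumulates this sum and tests divisibility with $O(qw)$ ReLUs.

### 3.2 Implementing the scan with fixed transitions

A time-invariant state cannot be reset between windows. Instead, we let it decay and measure it against a reference that decays at the same rate.

For $e\in\{0,1\}$, let $p^e_t$ indicate that $t$ is the first step of a window $I_i$ with $i\equiv e\pmod 2$. Lemma 2 provides these pulses and the indicator of the last position. Let $\chi^e_t$ indicate that the current window has index congruent to $e$. For the class $e$ of the window starting at time $1$, we have $\chi^e_t=\sum_{u\le t}(p^e_u-p^{1-e}_u)$, and the other indicator is its complement.

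Take $\lambda=1/(16Q)$ and use the states

$$g^e_t=\lambda g^e_{t-1}+p^e_t,\qquad R^e_t=\lambda R^e_{t-1}+g^e_t\big(\chi^e_tz^{\ell-1}_t-Q\chi^{1-e}_t\big).$$

They start at zero, except that $g^e_0=1$ for the class of the dummy window. Since $0\le g^e_t\le2$, its product with a bit $\beta$ equals $\mathrm{ReLU}(g^e_t-2+2\beta)$. Hence $O(q)$ ReLUs compute the input to $R^e$.

Let $t$ be the $r$-th step of $I_i$, let $e\equiv i+1$, and let $t_0$ be the first step of $I_{i+1}$. There is no pulse of class $e$ in $(t_0,t]$. Therefore $\lambda^{t-u}g^e_u=g^e_t$ for $t_0\le u\le t$, and $g^e_t\ge\lambda^{t-t_0}\ge\lambda^n$. The steps from $t_0$ to $t$ contribute exactly $vg^e_t$ to $R^e_t$. Bounding the earlier steps gives

$$|R^e_t-vg^e_t|\le2Q\sum_{u<t_0}\lambda^{t-u}\le4Q\lambda\,g^e_t=g^e_t/4.$$

For an integer $v_0$, the quantity $R^e_t-(v_0-\frac12)g^e_t$ is thus at least $\lambda^n/4$ if $v\ge v_0$, and at most $-\lambda^n/4$ otherwise. Scaling and clipping it to $[0,1]$ with two ReLUs gives $\mathbf 1[v\ge v_0]$ exactly. We do this for $v_0=-Q,\dots,0$ and select the right class with $\chi$. This evaluates Eq. (2) with $O(q)$ units.

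Finally, the levels can be pipelined. Level $\ell$ generates its pulses in layers $\ell$ and $\ell+1$, holds $g$ and $\chi$ in layer $\ell+2$, and holds $R$ in layer $\ell+3$. The network of layer $\ell+2$ first obtains $z^{\ell-1}$ and then forms the input to $R$. Other signals are passed along through $\mathbf y_t$. Each layer serves at most four levels, so its width depends only on $q$. Layer $k+4$ performs the final test, which proves Theorem 1. ∎

## 4 A Matching Lower Bound for Hybrid SSMs

**Theorem 3.** *If a hybrid SSM with $L$ layers and width $W$ computes $\mathrm{MOD}_q$ at length $n$, then*

$$n\le F_{L+3}(W+q+6).$$

*In particular, $L\ge\alpha(n)-W-q-6$.*

We remove the non-linearities one layer at a time by fixing input bits, as in the restriction method for circuits (Furst et al., 1984; Impagliazzo et al., 1997). The key point is that the last $T$ positions contain only $WT$ units per layer. Among sufficiently many older bits, we can find one that does not affect the activation pattern of any of these units. Repeating this choice leaves a sparse set of free bits and costs one level of the Ackermann hierarchy.

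**Triangular systems.** We first describe what remains after the non-linearities are removed. A *triangular system of height $d$* is a recurrence

$$H_t=M_t(u_t)H_{t-1},\qquad u_t\in\{0,1\},$$

with fixed $H_0$, whose state is split into at most $d$ blocks of arbitrary dimensions. Each $M_t(u)$ is block lower triangular. Its $i$-th diagonal block is $\gamma_{t,i}(u)\Lambda_{t,i}$, where $\gamma_{t,i}(u)\ge0$ is a scalar and $\Lambda_{t,i}$ does not depend on $u$.

This form is preserved when we multiply consecutive matrices that are fixed or depend on the same bit. Moreover, $(1,H_t)^{\otimes P}$ is the state of a triangular system of height $(d+1)^P$, with blocks ordered lexicographically. Every polynomial of degree at most $P$ in $H_t$ is linear in this larger state.

For a Boolean function $f$, let $\mathrm{Inf}_i(f)$ be the probability that flipping bit $i$ of a uniform input changes $f$.

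**Lemma 4.** *For a triangular system of height $d$ and any vector $\mathbf r$, the function $f(u_1,\dots,u_N)=\mathbf 1[\langle\mathbf r,H_N\rangle>0]$ satisfies $\sum_i\mathrm{Inf}_i(f)\le3N^{1-2^{-d}}$.*

The proof (App. B.1) extends the inductive argument for polynomial threshold functions of Diakonikolas et al. (2014, Theorem 1.2); see also Harsha et al. (2014). It is the only step that needs the gates to be non-negative.

**A normal form for the model.** Write $\mathbf y^\ell_t$ and $\mathbf s^\ell_t$ for the output and state of layer $\ell$, and $\mathbf y^0_t$ for the embedding. Put $h^\ell_t=(\mathbf y^{\ell-1}_t,\mathbf s^\ell_t)$ for $1\le\ell\le L$, and $h^{L+1}_t=\mathbf y^L_t$. Let $P=4^W$.

Once an activation pattern is fixed, every argument and output of $\phi^\ell_t$ is a polynomial in $h^\ell_t$ of degree at most $2^W$. Collect the argument polynomials over all ReLU and step units and all patterns. There are at most $W2^W\le P$ of them. Whether each is positive determines the true pattern, by induction over the units. We call these conditions the *tests* at time $t$. If $\sigma$ is the true pattern, then

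$$h^{\ell+1}_t=A_{t,\sigma}h^{\ell+1}_{t-1}+\Phi_{t,\sigma}(h^\ell_t).\tag{3}$$

Here $\Phi_{t,\sigma}$ is a polynomial map of degree at most $P$. The matrix $A_{t,\sigma}$ is block diagonal, with at most $W+1\le P$ blocks of the form $\gamma_{t,i}(\sigma)\Lambda_{t,i}$.

**Removing one layer.** A *restriction* fixes some of the input bits. Let the remaining $N$ free bits have ages $\tau_1<\dots<\tau_N$. Let $\hat x_t$ be the latest free bit at or before time $t$, or $0$ if there is none.

We say $h^\ell$ has *height $d$* under the restriction if each $h^\ell_t$ is a linear image of the state of a triangular system $H_t=M_t(\hat x_t)H_{t-1}$ of height $d$. This property survives further restrictions, because the old $\hat x_t$ either becomes fixed or equals the new $\hat x_t$.

Set

$$d_1=P,\qquad d_{\ell+1}=(d_\ell+1)^P+P,\qquad D=2^{P^{L+1}},\qquad E=2^{(q+2)2^D}.$$

Since $d_1+2\le2^P$ and $d_{\ell+1}+2\le(d_\ell+2)^P$, we have $d_\ell\le D$ for all $\ell\le L+1$. Call a restriction *$k$-dense* if $\tau_j\le F_k(j+E)$ for every $j\le N$.

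**Lemma 5.** *Let $k\ge2$ and $\ell\le L$. Suppose $h^\ell$ has height $d_\ell$ under a $k$-dense restriction with $N$ free bits. Then $h^{\ell+1}$ has height $d_{\ell+1}$ under a further restriction that is $(k+1)$-dense and has $N'$ free bits, where*

$$N+E\le F_{k+1}(N'+E).$$

The proof is in App. B.2.

**Proof of Theorem 3.** The empty restriction is $2$-dense. Under it, $(1,\mathbf y^0_t,\mathbf s^1_t)$ is the state of a triangular system with $W+2\le d_1$ blocks. Apply Lemma 5 a total of $L$ times, and let $N$ be the final number of free bits. The output now has height $D$, and it tests whether the sum of the free bits has a given residue modulo $q$.

Suppose $N\ge q$. Any residue can be reached by choosing $q-1$ of the bits, so a uniform input is accepted with probability at least $2^{-q}$. Flipping any bit of an accepted input makes it rejected. Lemma 4 therefore gives

$$2^{-q}N\le3N^{1-2^{-D}},$$

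and so $N\le E$. This also holds if $N<q$. Combining the inequalities from Lemma 5 and using $F_{L+1}(F_{L+2}(m))=F_{L+2}(m+1)$, we get

$$n\le(F_3\circ\dots\circ F_{L+2})(2E)\le F_{L+2}(2E+L-1)\le F_{L+2}(3E).$$

Let $\exp^{(j)}$ denote the $j$-fold iterate of $m\mapsto2^m$. Since $2W(L+1)\le2^{W+L}$, we have $D\le\exp^{(3)}(W+L)$. By Eq. (1),

$$3E\le\exp^{(2)}(D+q+1)\le\exp^{(5)}(W+L+q+1)\le F_2(W+L+q+6)\le F_{L+3}(W+q+5).$$

Hence $n\le F_{L+2}(F_{L+3}(W+q+5))=F_{L+3}(W+q+6)$. By Eq. (1) again, this is at most $F_{L+W+q+6}(3)$. ∎

## 5 Tracking Solvable Automata at Every Position

The model in Theorem 1 answers at one prescribed position and uses weights as large as $2^{O(n)}$. With a larger state we can remove both restrictions and go beyond counting.

**Theorem 6.** *For every solvable finite monoid $\mathcal M$ there is a constant $C_{\mathcal M}$ such that, for all $k,w\ge1$ and $n\le F_k(w)$, a time-invariant SSM with at most $C_{\mathcal M}k$ layers and width $C_{\mathcal M}w$ tracks $\mathcal M$ up to length $n$. Its state dimension is $O(nw)$, and its weights and states are integers of magnitude polynomial in $nw$.*

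We split each prefix into $w+1$ intervals, built from blocks whose lengths grow with age. Once the blocks of an interval have been multiplied out, they form a slow stream with one symbol per block. A narrow network can use the idle steps of this stream to simulate a much wider one. This lets us apply the construction recursively with a far larger value of $w$. The proof is in App. C.

**Corollary 7.** *Let $\mathcal M$ be solvable and fix a sufficiently large width. The least depth of a time-invariant SSM tracking $\mathcal M$ up to length $n$ is $O(1)$ if all subgroups of $\mathcal M$ are trivial, and $\Theta(\alpha(n))$ otherwise.*

*Proof.* Suppose a subgroup with identity $e$ contains an element $g$ of order $q\ge2$. On inputs from $\{e,g\}$, the product equals $e$ exactly when $q$ divides the number of occurrences of $g$. Theorems 3 and 6 give the claim.

If all subgroups are trivial, the Krohn–Rhodes cascade for $\mathcal M$ (App. C) has only flip-flops. Encode their two write operations by $u_t=\pm1$ and the identity by $u_t=0$. Let $s_t=s_{t-1}/3+u_t$, with $s_0=\pm1$. The latest non-zero term of $s_t$ is at least twice as large in magnitude as all earlier terms together. Thus $s_t$ has the sign of the stored bit and $|s_t|\ge3^{-n}/2$, so two ReLUs recover the bit. Each component of the cascade takes constantly many layers. ∎

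## 6 Discussion and Conclusions

At fixed width, each additional layer of a time-invariant SSM is worth one level of the Ackermann hierarchy in the length at which it can compute parity. Non-diagonal transitions, unlimited state, positional encodings, multiplicative units and quantised non-negative gates together save only a constant number of layers.

The impossibility of parity at all lengths therefore holds in exact arithmetic too. Yet $\alpha(n)\le4$ for every $n$ up to a tower of 65536 twos. An explanation of failures at practical lengths must thus involve other resources, such as precision, weight magnitude or optimisation.

**Limitations.** Our constructions depend on $n$, and we make no claim that training finds them. Theorem 1 has a small state but large weights, while Theorem 6 has small weights but a large state. We do not know the optimal depth when both must be small. The lower bound does not cover smooth activations, normalisation, rounding of the state, input-dependent gates with unboundedly many values, or input-dependent matrices such as those of DeltaNet. It is therefore formally incomparable with the finite-precision results.

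## Appendix A: Generating the Window Boundaries

We prove Lemma 2. Let $\theta$ be the continued fraction $[0;10,10,\dots]$. Its convergents are $\mu_m/\nu_m$ for some integers $\mu_m$. We use two classical facts (Hardy and Wright, 1979, Ch. X). First, with $\nu_{-1}=0$,

$$\nu_m|\nu_m\theta-\mu_m|=\frac1{10+\theta+\nu_{m-1}/\nu_m}\in\Big(\frac1{11},\frac1{10}\Big).$$

Second, if $|\theta-\mu/j|<1/(2j^2)$, then $\mu/j$ equals a convergent.

Write $\|\cdot\|$ for the distance to the nearest integer. If $j$ is one of the $\nu_m$, then $j\|j\theta\|<1/10$. Otherwise $j\|j\theta\|>4/11$. Indeed, either $j\|j\theta\|\ge1/2$, or $j=r\nu_m$ for some $r\ge2$ and $j\|j\theta\|=r^2\nu_m|\nu_m\theta-\mu_m|$.

Let $\zeta=e^{2\pi\mathrm i\theta}$. Since $4\|j\theta\|\le|\zeta^j-1|\le2\pi\|j\theta\|$, the quantity

$$|\operatorname{Re}(j\zeta^j)-j|+|\operatorname{Im}(j\zeta^j)|$$

is below $0.9$ when $j$ is one of the $\nu_m$, and above $1.4$ otherwise.

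Next, choose $\omega$ so that $\sin(2\pi\omega\nu_m)$ is at least $1/2$ for $\nu_m\in S$ and at most $-1/2$ for $\nu_m\notin S$. The $m$-th condition holds on closed intervals of length $1/(3\nu_m)$ that repeat with period $1/\nu_m$. As $1/(3\nu_m)\ge2/\nu_{m+1}$, each such interval contains one for the next condition. Hence $\omega$ exists.

Let $j=n+1-t$. The first layer holds $j$, $\zeta^j$ and $e^{2\pi\mathrm i\omega j}$, each of which satisfies a scalar recurrence with a multiplier of modulus one. The second layer holds $v_t=j\zeta^j$, using $v_t=\zeta^{-1}v_{t-1}-\zeta^j$. A constant number of ReLUs threshold the two quantities above and take the conjunction. ∎

## Appendix B: Proofs for the Lower Bound

### B.1 Sensitivity of triangular systems

We prove Lemma 4 by induction on $d$. For $d=0$ the function is constant. For $d\ge1$, let $f$ take values in $\{\pm1\}$ and write $p(u)=\langle\mathbf r,H_N\rangle$.

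Swapping the two values of a bit preserves influences. We may therefore assume that, for each $i$, the gates of the first block satisfy $\gamma_{i,1}(1)=\rho_i\gamma_{i,1}(0)$ with $\rho_i\in[0,1]$. Define

$$\Delta_i=p|_{u_i=1}-\rho_i\,p|_{u_i=0},$$

and let $g_i=1$ if $\Delta_i>0$ and $g_i=-1$ otherwise. The function $g_i$ does not depend on $u_i$.

If $p|_{u_i=1}>0\ge p|_{u_i=0}$, then $g_i=1$. If $p|_{u_i=1}\le0<p|_{u_i=0}$, then $g_i=-1$. With $\varepsilon_i=2u_i-1$, it follows that $\mathrm{Inf}_i(f)=\mathbb E[f\varepsilon_ig_i]$. By Cauchy–Schwarz,

$$\Big(\sum_i\mathrm{Inf}_i(f)\Big)^2\le\mathbb E\Big(\sum_i\varepsilon_ig_i\Big)^2=N+2\sum_{i<j}\mathbb E[\varepsilon_ig_i\varepsilon_jg_j]\le N+2\sum_{i<j}\mathrm{Inf}_j(g_i).$$

For the last step, average over $u_j$ first and note that $\varepsilon_ig_j$ does not depend on it.

Fix $u_1,\dots,u_{i-1}$. Then $\Delta_i$ is the readout of the remaining steps of the system, started from $(M_i(1)-\rho_iM_i(0))H_{i-1}$. The first block of this vector is zero, and it stays zero by triangularity. As a function of the later bits, $g_i$ thus comes from a system of height $d-1$.

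By induction, and averaging over the earlier bits, $\sum_{j>i}\mathrm{Inf}_j(g_i)\le3N^{1-2^{1-d}}$. The displayed expression is then at most $N+6N^{2-2^{1-d}}\le9N^{2-2^{1-d}}$. ∎

### B.2 Choosing the restriction

We prove Lemma 5.

**Groups of free bits.** Define $n_0=0$ and $n_b+E+1=F_k(n_{b-1}+E+1)$. Since $E+1\le F_{k+1}(E-1)$, induction gives

$$n_b+E+1\le F_{k+1}(b+E-1).\tag{4}$$

Let $N'$ be the largest $b$ with $n_b\le N$. Applying Eq. (4) with $b=N'+1$ gives $N+E\le F_{k+1}(N'+E)$.

For $1\le b\le N'$, let $J_b$ consist of the free bits with indices in $(n_{b-1},n_b]$. We will keep one bit $j_b$ from each $J_b$ and fix all the others. The $b$-th kept bit has age at most

$$\tau_{n_b}\le F_k(n_b+E)\le F_{k+1}(b+E),$$

so the new restriction is $(k+1)$-dense.

**A random choice.** Independently draw a uniform assignment $\xi$ to the $N$ free bits and a uniform $j_b\in J_b$ for each $b$. For $S\subseteq\{1,\dots,N'\}$, let $\xi^S$ be $\xi$ with the bits $j_b$, $b\in S$, flipped.

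Call $b\ge2$ *bad* if, for some $S\subseteq\{1,\dots,b-1\}$, some test of layer $\ell$ at a time of age at most $\tau_{n_{b-1}}$ differs between $\xi^S$ and $\xi^{S\cup\{b\}}$.

Put $T=F_k(n_{b-1}+E)$. There are at most $TP$ such tests. We have $T\ge2^{b-1+E}$, and by Eq. (1),

$$|J_b|=F_k(n_{b-1}+E+1)-(n_{b-1}+E+1)\ge2^T-T\ge2^{T/2}.$$

Fix a test, a set $S$ and the choices $j_1,\dots,j_{b-1}$. Then $\xi^S$ is uniform and independent of $j_b$. Condition also on its bits outside $J_b$. The test is a linear threshold of a triangular system of height $(d_\ell+1)^P\le D$. After merging consecutive matrices, Lemma 4 applies to it as a function of the bits in $J_b$. Hence flipping $j_b$ changes it with probability at most $3|J_b|^{-2^{-D}}$.

A union bound, together with $3P\le T$ and $2^b\le T$, gives

$$\Pr[b\text{ is bad}]\le3TP\,2^{b-1}\,2^{-T/2^{D+1}}\le2^{-b}\,T^4\,2^{-T/2^{D+1}}\le2^{-b}.$$

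The last step uses $T/\log_2T\ge\sqrt T\ge2^{E/2}\ge2^{D+3}$. These probabilities sum to at most $1/2$, so some choice has no bad index. Take such a choice, and fix all bits other than the $j_b$ according to $\xi$.

**The pattern depends on one bit.** Suppose the latest kept bit at or before time $t$ is $j_b$. Then $t$ has age at most $\tau_{n_b}$. Starting from any $S$, remove its elements greater than $b$ in decreasing order. No index is bad, so no removal changes a test at time $t$. The bits $j_1,\dots,j_{b-1}$ come after $t$ and have no effect on these tests either.

Thus the activation pattern at time $t$ is a function of $t$ and the new $\hat x_t$. If there is no kept bit at or before $t$, the pattern is constant.

**Absorbing the layer.** Let $H_t$ be the triangular system for $h^\ell$, and let $\widehat H_t=(1,H_t)^{\otimes P}$, with transition matrices $\widehat M_t$. For suitable matrices $C_t(u)$, Eq. (3) now reads

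$$h^{\ell+1}_t=A_t(\hat x_t)\,h^{\ell+1}_{t-1}+C_t(\hat x_t)\widehat M_t(\hat x_t)\,\widehat H_{t-1}.$$

Therefore $(\widehat H_t,h^{\ell+1}_t)$ is the state of a triangular system of height $(d_\ell+1)^P+P=d_{\ell+1}$. ∎

## Appendix C: Tracking Solvable Monoids with Convolutions

We prove Theorem 6. In this appendix time starts at $0$.

### C.1 Two reductions

**Convolutional networks.** We work with layers of the form

$$\mathbf y^\ell_t=\mathrm{ReLU}\Big(\sum_{u\le t}K^\ell(t-u)\,\mathbf y^{\ell-1}_u+\mathbf b^\ell_t\Big),$$

and call the number of channels the width. For $t<n$, such a layer of width $W$ is a time-invariant SSM layer of width $W$ and state dimension $O(nW)$. One shift register stores the last $n$ inputs, and another, initialised with the biases, supplies $\mathbf b^\ell_t$.

A sufficiently negative bias sets a channel to zero at any prescribed times. We call this *masking*.

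**Cascades.** We use the following form of the theorem of Krohn and Rhodes (1965). For solvable $\mathcal M$, the product of the inputs read so far is a function of the joint state of a fixed finite cascade of cyclic counters and flip-flops. The input to each component is a function of the current token and the previous states of earlier components. If all subgroups of $\mathcal M$ are trivial, flip-flops suffice.

The state of a component is determined by the prefix product of its inputs. This product is taken in $\mathbb Z_q$ or in the three-element flip-flop monoid, where a product equals its last non-identity factor. A one-step delay and any function of constantly many symbols take constant depth and width. It therefore suffices to treat these two monoids.

We encode the identity by the zero vector and the other elements by distinct basis vectors. In both monoids, $w+1$ symbols given at the same position can be multiplied in constant depth and width $O(w)$. For $\mathbb Z_q$, add them and interpolate the residue. For the flip-flop, keep each symbol that is followed only by identities.

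Prefix products up to length $m$ can also be computed with constant width and depth $O(\log m)$. In round $i=0,1,\dots$, multiply the value at time $t-2^i$ by the value at time $t$. We call this the *doubling network*.

### C.2 Three building blocks

**Restarting.** *Given a network of depth $L$ and width $W$, and $S\ge1$, a network of depth $L+1$ and width $6W$ runs a separate copy of it on each time interval $[vS,vS+3S)$, $v\ge0$.*

Truncate the kernels to lags below $3S$. Give copy $v$ the channel group $v\bmod6$ and shift its biases by $vS$. Mask the input and all layers of each group outside its intervals. Consecutive intervals of a group are separated by $3S$ masked steps, so the copies do not interact.

**Block products.** *For every $S$, a network of constant depth and width outputs $x_{vS}\cdots x_{vS+S-1}$ at time $(v+2)S$ for each $v\ge0$, and zero at all other times.*

By restarting, it suffices to treat $v=0$. Mask the input from time $S$ onwards.

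For $\mathbb Z_q$, the running sum has a constant value $c<qS$ from time $S-1$ onwards. At time $S+u$, for $0\le u<S$, compute $\mathbf 1[c=qu+\rho]$ in channel $\rho\in\{1,\dots,q-1\}$. This uses the identity

$$\mathbf 1[c=a]=\mathrm{ReLU}(c-a+1)-2\,\mathrm{ReLU}(c-a)+\mathrm{ReLU}(c-a-1).$$

For the flip-flop, at time $S+u$ a convolution provides $x_u$ and the number of non-identity symbols among $x_{u+1},\dots,x_{u+S}$. Keep $x_u$ if this number is zero.

In both cases, sum the results over $u$ and mask all times except $2S$.

**Time sharing.** *Let a network have depth $L$, width $W$, and at most $\kappa$ input and output channels, and let $S\ge(L+1)W^2$. Suppose its $v$-th input is supplied at time $vS$, with zeros in between. Then a network of depth $L+3$ and width $\kappa$ displays its $v$-th output throughout $[(v+1)S,(v+2)S)$.*

Using a single channel, we store channel $i\in\{0,\dots,W-1\}$ of layer $\ell$ at simulated step $v$ at time $vS+o_{\ell,i}$, where

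$$o_{\ell,i}=\begin{cases}\ell W^2+i&\ell\text{ even},\\\ell W^2+iW&\ell\text{ odd}.\end{cases}$$

All offsets are below $S$. For each $\ell$, the differences $\delta_{ji}=o_{\ell,j}-o_{\ell-1,i}$ are distinct and lie in $(0,S)$.

Give the new scalar kernel the value $K^\ell(u)_{ji}$ at lag $uS+\delta_{ji}$, and zero at all other lags. Use the bias $(\mathbf b^\ell_v)_j$ at time $vS+o_{\ell,j}$ and mask all other times. The convolution at that time is then exactly the simulated one.

One initial layer delays the input channels to their offsets. One further layer moves the outputs to time $(v+1)S$ and masks the rest. A last layer holds them with a kernel of $S$ ones.

### C.3 The recursion

We show that there are integers $c,C$ such that, for all $k,w\ge1$, a network of depth at most $ck$ and width at most $Cw$ computes all prefix products for $t<3F_k(w)^2$. We use induction on $k$. Put

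$$a_i=F_k(i),\qquad S_i=36C^2(ck+2)\,a_i^2\qquad(0\le i\le w).$$

The ratios $m_i=S_{i+1}/S_i$ are integers because the $a_i$ are powers of two. At time $t$, define

$$p_i=\max\{0,(\lfloor t/S_i\rfloor-2)S_i\}.$$

Then $0=p_w\le\dots\le p_0\le t$ and $t-p_i<3S_i$. The prefix splits into the intervals $[p_{i+1},p_i)$, for $i=w-1,\dots,0$, followed by $[p_0,t]$. We compute their products in parallel and then multiply them.

**The last interval.** It starts at a multiple of $S_0$ and has length at most $3S_0$. A doubling network restarted with period $S_0$ handles it, with constant width and depth $O(\log S_0)$.

**The other intervals.** For each $i<w$ we need a network for prefix products up to length $3m_i$. If $k=1$, then $m_i=4$ and we use a fixed doubling network. If $k\ge2$, then $m_i\le F_{k-1}(a_i)^2$, and induction gives a network of depth at most $c(k-1)$ and width at most $Ca_i$.

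Restart this network with period $m_i$. For large enough $c$ and $C$, the result has depth at most $ck+1$, width at most $6Ca_i$, and constantly many input and output channels. By the choice of $S_i$, we can run it by time sharing on the products of the blocks of length $S_i$. These arrive with a delay of $2S_i$, so its output after block $v$ is displayed exactly when $\lfloor t/S_i\rfloor=v+3$.

If $[p_{i+1},p_i)$ is non-empty, it consists of fewer than $3m_i$ blocks. Its first block has an index divisible by $m_i$, and its last has index $\lfloor t/S_i\rfloor-3$. Its product is therefore displayed by one of the six channel groups. Which group, and whether the interval is empty, depends only on $t$, so masking selects the correct value.

**Size.** Each interval uses constant width, and the final multiplication uses width $O(w)$. These constants do not depend on $c$, $C$ or $k$, which lets us fix $C$. The depth is at most

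$$\max\{c(k-1),\,O(\log S_0)\}+O(1),$$

again with constants independent of $c$, $C$ and $k$. Since $S_0=36C^2(ck+2)$, this is at most $ck$ for every $k\ge1$ once $c$ is large enough. This completes the induction.

**Precision.** We run the network only for $t<n$. At every level of the recursion, an interval $[p_{i+1},p_i)$ with $S_i>n$ is empty and can be omitted. Hence every time-shared network that remains has width at most $n$.

All kernel entries are integers bounded by a constant. Every activation is an indicator, a sum of $O(n+w)$ symbols, or the positive part of such a sum minus a threshold that is at least $-O(1)$. All convolution sums are thus integers of magnitude polynomial in $nw$. The masks and other biases can be taken of the same magnitude. This proves Theorem 6. ∎
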